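# Exogenous Distribution Learning via Five Base Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the exogenous distribution of a node is a basic step in causal Bayesian optimization with non-Gaussian noise. For decomposable generation mechanisms, Ren, Wang, Chen and Qian recover this distribution by standardizing $N$ base samples at each parent value and letting $N\to\infty$. We ask how small $N$ can be if the number $m$ of parent values grows instead, and the mechanism is only known to be continuous. We prove that five base samples identify every exogenous distribution that has a bounded density and is determined by its moments. The classical reconstruction theorem of Prokhorov needs six. For Gaussian mixture noise, five base samples give total variation error $m^{-1/2+o(1)}$, nearly as if the noise were observed. Five is the least number with this property: with four, every estimator has worst-case error at least $cm^{-1/8}$. With three, no polynomial rate is possible over Gaussian location mixtures, and a family built from elliptic functions shows that identification itself can fail.

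## 1 Introduction

Causal Bayesian Optimization (CBO) searches for interventions that maximize a reward in a structural causal model [2, 3]. The expected reward depends on the mechanisms of the model and on the distributions of its exogenous variables. Ren et al. [1] proposed to learn these distributions. Their encoder subtracts a sample mean and divides by a sample standard deviation, both computed from $N$ *base samples* at one parent value. A Gaussian mixture is then fitted to the encoded values. Their recovery theorem [1, Theorem 4.1] holds as $N\to\infty$.

An experimenter usually visits many settings and repeats each only a few times. It is therefore natural to ask how many base samples exogenous distribution learning requires.

### 1.1 Approach and Contributions

We keep the encoder of [1], fix $N$, and use the joint distribution of the $N$ encoded values. The contributions are as follows.

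- Five base samples identify the exogenous distribution (Theorem 4.1). This lowers the sample size in Prokhorov's theorem [10] and weakens its tail condition. No assumption is placed on the competing distribution.
- Three base samples do not suffice, even for symmetric unimodal bounded densities with exponential tails (Theorem 4.2).
- With five base samples, an explicit estimator learns Gaussian mixture noise at a nearly parametric rate, uniformly over all decomposable mechanisms (Theorem 6.1).
- No estimator does so with four (Theorem 6.2). Thus five is the exact threshold for nearly parametric learning.

| Base samples | Identification of bounded, moment-determined densities | Minimax error for Gaussian location mixtures |
|---|---|---|
| $N=3$ | fails | $m^{-o(1)}$ |
| $N=4$ | not settled here | at least $cm^{-1/8}$ |
| $N\ge5$ | holds | $m^{-1/2+o(1)}$ |

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 treats identification. Section 5 gives the estimator, Section 6 analyzes its risk, and Section 7 concludes. The proofs are in the appendices.

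## 2 Background

### 2.1 Decomposable Generation Mechanism

A node $X$ with parents $\mathbf Z$, which may include actions, follows a *decomposable generation mechanism* (DGM) [1] if
$$X=f_a(\mathbf Z)+f_b(\mathbf Z)f_c(U).$$
Here $U$ is independent of $\mathbf Z$, the functions are continuous, and $f_b$ never vanishes. These mechanisms have the form of location-scale noise models [4]. On a connected parent domain $f_b$ has constant sign. Absorbing this sign and the mean and variance of $f_c(U)$, we write
$$X=f_a(\mathbf Z)+f_b(\mathbf Z)\,U,\qquad f_b>0,\quad \mathbb EU=0,\quad \mathbb EU^2=1. \tag{1}$$
The law $P$ of this standardized $U$ is the *exogenous distribution*. It is the object recovered in [1].

### 2.2 Encoder-Decoder Surrogate

Given base samples $x_1,\dots,x_N$ at a parent value $\mathbf z$, the encoder of [1, Definition 4.1] returns
$$\widehat u_i=\frac{x_i-\mu_\phi}{\sigma_\phi},\qquad \mu_\phi=\frac1N\sum_i x_i,\qquad \sigma_\phi^2=\frac1{N-1}\sum_i(x_i-\mu_\phi)^2. \tag{2}$$
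We set $\widehat{\mathbf u}=0$ if $\sigma_\phi=0$. The vector $\widehat{\mathbf u}$ depends only on the exogenous draws. We denote its law by $Q_N(P)$, which is defined for every probability law $P$ on $\mathbb R$.

### 2.3 Reconstruction of a Distribution from Small Samples

When $f_a$ and $f_b$ are smooth enough, they can be estimated by pooling nearby parent values, and the noise law can then be estimated from residuals [5]. Without smoothness, their values are incidental parameters in the sense of Neyman and Scott [6].

Reconstructing a law from invariants of small samples is a problem that goes back to Kolmogorov; see [7, Chapter 13]. If only the location is unknown, three observations suffice under conditions on the characteristic function, by results of Kovalenko (see [7]) and Kotlarski [8]. With unknown location and scale, Zinger [9] showed that $Q_6$ characterizes the normal law. Prokhorov [10] obtained the corresponding result for bounded densities with an exponential moment. Zinger and Kagan [11] relaxed the sufficient conditions for reconstruction, and Zinger [12] gave stability estimates in the Lévy distance. To our knowledge, six is the smallest sample size previously available for general laws.

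## 3 Problem Statement

### 3.1 Assumptions

We observe $N$ base samples from (1) at each of $m$ distinct parent values $\mathbf z_1,\dots,\mathbf z_m$ in a Euclidean domain. All $mN$ exogenous draws are independent with law $P$. As in the proof of [1, Theorem 4.1], base samples share their parent value exactly. The functions $f_a$ and $f_b>0$ are continuous and otherwise arbitrary.

### 3.2 Learning with a Fixed Number of Base Samples

For a class $\mathcal P$ of standardized laws, the minimax risk is
$$\mathcal R_N(m,\mathcal P)=\inf_{\widehat P}\ \sup_{P\in\mathcal P}\ \sup_{f_a,f_b}\ \mathbb E\,\mathrm{TV}(\widehat P,P).$$
The infimum is over all estimators based on the raw data, whether or not they use the encoder.

Following [1], we study rates for Gaussian mixtures. Fix $L>1$ and consider the laws with mean zero and variance one of the form
$$U=M+\tau\xi,\qquad |M|\le L,\qquad L^{-1}\le\tau\le L,$$
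where $\xi\sim\mathcal N(0,1)$ is independent of $(M,\tau)$. We use two classes.

- In $\mathcal G_{L,k}$, the pair $(M,\tau)$ takes at most $k$ values. The variances may differ, and no separation or minimum weight is assumed.
- In $\mathcal G_L^{\rm loc}$, the scale $\tau$ is an unknown constant and the law of $M$ is arbitrary.

### 3.3 Motivations

Total variation is a convenient loss for CBO. Suppose the reward lies in $[0,1]$ and the mechanisms are held fixed. Replacing each exogenous law $P_i$ by $\widehat P_i$ then changes the expected reward of every intervention by at most $\sum_i\mathrm{TV}(\widehat P_i,P_i)$.

Pooling the encoded values does not achieve a small loss when $N$ is fixed. They all lie in $[-\sqrt{N-1},\sqrt{N-1}]$, so their empirical distribution cannot converge to a Gaussian mixture. We invert the map $P\mapsto Q_N(P)$ instead.

## 4 Exogenous Distribution Recovery

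### 4.1 Recovery from Five Base Samples

**Theorem 4.1.** *Let $P$ be a standardized law with a bounded density and finite moments of all orders. Let $\tilde P$ be any probability law with $Q_5(\tilde P)=Q_5(P)$. Then $\tilde P$ has finite moments of all orders, and after standardization it has the same moments as $P$. In particular, if $P$ is determined by its moments, then $\tilde P$ equals $P$ up to location and positive scale.*

An exponential moment implies that $P$ is determined by its moments. Since $Q_N$ determines $Q_5$ for $N\ge5$, the theorem covers all such $N$.

One way to understand the classical number six is that two observations fix a location and a scale, so six observations give three random affine maps. This matches the three observations of the location problem. Our proof, in Appendix A, compares a triple with a pair. The comparison determines the homogeneous moments of the triple up to one unknown function $\omega$ of the degree. The independence of the third observation from the first two forces $\omega(s+2)=\omega(s)$, and this periodicity determines the moments.

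**Remark 4.1.** Moment determinacy cannot simply be dropped for any finite $N\ge3$. The obstruction is the familiar one for higher-order correlations [13]. Let $g$ be a Schwartz density whose Fourier transform is supported in $[-1,1]$, and let $\lambda>N$. The densities
$$g(u)\left(1+\tfrac12\cos\lambda u\pm\tfrac12\cos N\lambda u\right)$$
are distinct and have the same moments. Expand the product $\prod_{i\le N}\varphi(t_i)$ of their characteristic functions on $\sum t_i=0$. Every nonzero term uses the frequencies $\pm N\lambda$ an even number of times. Hence the two densities have the same $Q_N$.

### 4.2 Failure with Three Base Samples

For $\lambda>0$, let $P_\lambda$ be the mixture of the uniform laws on $[-n,n]$, $n=1,3,5,\dots$, with weights proportional to $n/\sinh(n\lambda)$. Its density is bounded, symmetric and unimodal, and has exponential tails.

**Theorem 4.2.** *For every $\lambda>0$, $Q_3(P_\lambda)=Q_3(\mathrm{Unif}[-1,1])$. No two of the laws $P_\lambda$ agree up to location and scale, and none is uniform.*

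The proof, in Appendix B, uses Jacobi's addition formula for the elliptic zeta function.

## 5 Estimation from Five Base Samples

### 5.1 Statistical Model

Let $H=\{t\in\mathbb R^5:\sum t_i=0\}$, and let $S$ be its unit sphere. Write $\|\cdot\|$ for the $L^2$ norm under the uniform probability on $S$. For $t\in H\setminus\{0\}$ define
$$\ell_P(t)=\mathbb E\log(-i\,t\cdot\widehat{\mathbf u}),\qquad \widehat{\mathbf u}\sim Q_5(P),$$
where $\log(-ix)=\log|x|-\frac{i\pi}2\operatorname{sgn}x$. The vector $\widehat{\mathbf u}$ lies in $H$ and has length $2$. By rotation invariance, the function $t\mapsto\log(-i\,t\cdot\widehat{\mathbf u})$ has a finite norm that does not depend on $\widehat{\mathbf u}$.

### 5.2 Algorithm

**Algorithm 1.** The input is a class $\mathcal P$ and five base samples at each of $m$ parent values.

1. Compute the encoded vectors $\widehat{\mathbf u}_1,\dots,\widehat{\mathbf u}_m$ by (2).
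2. Form $\widehat\ell(t)=\frac1m\sum_{l=1}^m\log(-i\,t\cdot\widehat{\mathbf u}_l)$.
3. Return a measurable choice of $\widehat P\in\mathcal P$ with $\|\ell_{\widehat P}-\widehat\ell\|\le\inf_{P\in\mathcal P}\|\ell_P-\widehat\ell\|+m^{-1/2}$.

The algorithm does not estimate $f_a$ or $f_b$. We make no claim about the computational cost of the last step.

## 6 Risk Analysis

**Theorem 6.1.** *Let $\mathcal P$ be $\mathcal G_{L,k}$ or $\mathcal G_L^{\rm loc}$, and let $0<\varepsilon<1$. There is $C=C(\mathcal P,\varepsilon)$ such that*
$$\mathrm{TV}(P,\tilde P)\le C\|\ell_P-\ell_{\tilde P}\|^{1-\varepsilon}\qquad\text{for all }P,\tilde P\in\mathcal P. \tag{3}$$
*For every $P\in\mathcal P$ and all $f_a,f_b$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{TV}(\widehat P,P)\le Cm^{-(1-\varepsilon)/2}.$$

The bound does not depend on the number of parents. It also holds when the parent values are chosen adaptively, because the encoded vectors depend only on the exogenous draws. The proof is in Appendix C.

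**Theorem 6.2.** *Let $\mathcal P$ be $\mathcal G_L^{\rm loc}$, or $\mathcal G_{L,k}$ with $k\ge10$. The following bounds hold for all $m\ge1$, with positive constants independent of $m$.*

1. *$\mathcal R_N(m,\mathcal P)\ge c_Nm^{-1/2}$ for every $N\ge3$.*
2. *$\mathcal R_4(m,\mathcal P)\ge c\,m^{-1/8}$.*
3. *$\mathcal R_3(m,\mathcal G_L^{\rm loc})\ge c_\varepsilon m^{-\varepsilon}$ for every $\varepsilon>0$.*

Using fewer base samples cannot lower the risk. For these classes, therefore,
$$\mathcal R_N(m,\mathcal P)=m^{-1/2+o(1)}\quad\text{if and only if}\quad N\ge5.$$

The loss at $N=4$ comes from an identity for four numbers with sum zero:
$$\sum t_i^5=\tfrac56\Big(\sum t_i^2\Big)\Big(\sum t_i^3\Big). \tag{4}$$
Because of it, a fifth cumulant of size $\theta$ can cancel the first-order effect of a third cumulant of size $\theta$ on $Q_4$. Appendix D shows that other cumulants cancel the second and third orders as well. A law at distance $\theta$ from the Gaussian then changes $Q_4$ by only $O(\theta^4)$.

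## 7 Conclusions

The limit $N\to\infty$ is not needed to learn the exogenous distribution of a DGM. Five base samples identify it under mild conditions, and five is exactly the number needed to learn Gaussian mixture noise at a nearly parametric rate. We have not determined whether four base samples identify every law covered by Theorem 4.1, nor whether $1/8$ is the exact exponent for $N=4$. The lower bounds concern the full DGM class. A known modulus of continuity would allow pooling across nearby parent values, and they need not hold in that setting.

## Appendix A. Proof of Theorem 4.1

Let $U_1,\dots,U_5$ be i.i.d., and write $\mathbb E$ and $\tilde{\mathbb E}$ for expectation under $P$ and $\tilde P$. Call a function *invariant* if it is unchanged when the same map $u\mapsto a+bu$, $b>0$, is applied to all its arguments. Invariant functions have the same law under $P$ and $\tilde P$. In particular, ties have probability zero under both. Put
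$$R=\max_{i\le3}U_i-\min_{i\le3}U_i,\qquad D=|U_1-U_2|,\qquad D'=|U_4-U_5|.$$

**Step 1: integrability.** Under $P$, the bounded density gives $\Pr(D\le r\mid U_1)\le Cr$ and $\Pr(R\le r\mid U_3)\le Cr^2$. Hence the invariant functions
$$(R/D')^s\quad(-2<s<1),\qquad |U_3-U_4|\,R^s(D')^{-s-1}\quad(-1<s<0)$$
are integrable under $P$, and so under $\tilde P$.

By independence, $\tilde{\mathbb E}R^s<\infty$ for $-2<s<1$ and $\tilde{\mathbb E}D^s<\infty$ for $-1<s<2$. Thus
$$s^*:=\sup\{s\ge0:\tilde{\mathbb E}|U_1|^s<\infty\}\ge2.$$
Translate $\tilde P$ to have mean zero. Fubini's theorem, applied to the second invariant function, shows that $\tilde{\mathbb E}[|U_3|R^s]$ and $\tilde{\mathbb E}[|U_1|D^s]$ are finite for $-1<s<0$.

**Step 2: one unknown function.** The function $\omega(s)=\tilde{\mathbb E}R^s/\mathbb ER^s$ is positive and real analytic on $(-2,s^*)$. Let $f$ be a bounded invariant function of $(U_1,U_2,U_3)$. Invariance of $f\cdot(R/D')^s$ gives
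$$\tilde{\mathbb E}[fR^s]\,\tilde{\mathbb E}D^{-s}=\mathbb E[fR^s]\,\mathbb ED^{-s},\qquad -2<s<1.$$
Taking $f=1$ shows that $\omega(s)=\mathbb ED^{-s}/\tilde{\mathbb E}D^{-s}$ on this interval. By analytic continuation,
$$\tilde{\mathbb E}[fR^s]=\omega(s)\,\mathbb E[fR^s],\qquad -2<s<s^*. \tag{A.1}$$
Monotone convergence extends (A.1) to nonnegative $f$. In particular, $\tilde{\mathbb E}D^s=\omega(s)\mathbb ED^s$ for $-1<s<0$.

Now let $-1<s<0$. The invariant function $(U_3-U_4)fR^s(D')^{-s-1}$ has expectation
$$\mathbb E[U_3fR^s]\,\mathbb ED^{-s-1}-\mathbb E[fR^s]\,\mathbb E[U_1D^{-s-1}].$$
Equate this with its counterpart under $\tilde P$, divide by $\tilde{\mathbb E}D^{-s-1}$, and use (A.1). The result is
$$\tilde{\mathbb E}[U_3fR^s]-\omega(s+1)\,\mathbb E[U_3fR^s]=\lambda(s)\,\mathbb E[fR^s], \tag{A.2}$$
where $\lambda(s)$ does not depend on $f$.

The left side is analytic on $(-1,s^*-1)$. The case $f=1$ extends $\lambda$ analytically to this interval, and then (A.2) holds there for every $f$. For a given $s\in[0,s^*-1)$, take $f=(D/R)^s$. Since $U_3$ is centered and independent of $D$, the left side vanishes. So $\lambda(s)=0$.

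Consequently, let $F(U_1,U_2,U_3)$ be translation invariant and positively homogeneous of degree $s\in[0,s^*-1)$, with $|F|\le CR^s$. Then
$$\tilde{\mathbb E}F=\omega(s)\,\mathbb EF,\qquad \tilde{\mathbb E}[U_3F]=\omega(s+1)\,\mathbb E[U_3F]. \tag{A.3}$$

**Step 3: periodicity.** For $-1<s<0$, apply the second identity in (A.3) to
$$F=(U_3-U_1)\max(D,R/n)^s,$$
which has degree $s+1$. Let $n\to\infty$. In $U_3F$, the term containing $U_3^2$ increases to $U_3^2D^s$. The other term is dominated by the integrable function $|U_3U_1|D^s$, and its limit has mean zero. Therefore
$$\tilde{\mathbb E}U_3^2\cdot\tilde{\mathbb E}D^s=\omega(s+2)\,\mathbb ED^s.$$
So $\tilde P$ has finite variance. We may assume it was scaled to variance one from the start. Then $\omega(s+2)=\omega(s)$ on $(-1,0)$, and hence on $(-2,s^*-2)$. It follows that $\omega$ extends to a real analytic function on $\mathbb R$ of period $2$.

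By Landau's theorem, the Laplace transform of a positive measure is singular at a finite endpoint of its interval of convergence [14, Chapter II, §5]. The transform $\tilde{\mathbb E}R^s$ has right endpoint $s^*$, and it equals $\omega(s)\mathbb ER^s$, which is analytic at every positive $s$. Hence $s^*=\infty$.

**Step 4: moments.** We have $\omega(n)=1$ for even $n$, and $\omega(n)=c:=\omega(1)>0$ for odd $n$. Write $\mu_j$ and $\tilde\mu_j$ for the moments. The quantity $\mathbb E[U_3(U_3-U_1)^{n-1}]$ is $\mu_n$ plus a linear combination of the products $\mu_j\mu_{n-j}$ with $0<j<n$. By (A.3), passing from $P$ to $\tilde P$ multiplies it by $\omega(n)$. If $c=1$, or if all odd moments of $P$ vanish, induction gives $\tilde\mu_n=\mu_n$ for every $n$.

It remains to prove $c=1$ when some odd moment is nonzero. Let $k\ge3$ be the least odd index with $\mu_k\ne0$. The same induction gives $\tilde\mu_j=\mu_j$ for $j<k$, and $\tilde\mu_k=c\mu_k$.

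Put $d_j=\mathbb E[(-U_1)^jD]$, and define $\tilde d_j$ likewise. The first identity in (A.3), with $F=(U_3-U_1)^jD$, reads
$$\sum_i\binom ji\tilde\mu_i\tilde d_{j-i}=\omega(j+1)\sum_i\binom ji\mu_id_{j-i}.$$
For $j<k$ only even $i$ contribute. Induction and periodicity give $\tilde d_j=\omega(j+1)d_j$ for $j<k$.

The second identity, with $F=(U_3-U_1)^{k-1}D$, reads
$$\sum_i\binom{k-1}i\tilde\mu_{i+1}\tilde d_{k-1-i}=\sum_i\binom{k-1}i\mu_{i+1}d_{k-1-i}.$$
The terms with odd $i$ agree on the two sides, and those with even $i<k-1$ vanish. What remains is $c^2\mu_kd_0=\mu_kd_0$. Since $d_0>0$, we get $c=1$. ∎

## Appendix B. Proof of Theorem 4.2

Consider Jacobi's functions $\operatorname{sn}$ and $\mathrm Z$ with nome $e^{-2\lambda}$, modulus $\kappa$ and quarter period $K$. We use the following classical formulas [15, §§16.23, 17.4], in which $c_1,c_2>0$ depend on $\lambda$:
$$\operatorname{sn}\frac{2Kx}\pi=c_1\sum_{n\ge1\text{ odd}}\frac{\sin nx}{\sinh n\lambda},\qquad \mathrm Z\Big(\frac{2Kx}\pi\Big)=c_2\sum_{n\ge1}\frac{\sin2nx}{\sinh2n\lambda},$$
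$$\mathrm Z(u)+\mathrm Z(v)-\mathrm Z(u+v)=\kappa^2\operatorname{sn}u\,\operatorname{sn}v\,\operatorname{sn}(u+v).$$
By the first formula, the characteristic function $\varphi(x)$ of $P_\lambda$ is a positive multiple of $x^{-1}\operatorname{sn}(2Kx/\pi)$.

Let $t_1+t_2+t_3=0$. Then $\sum_i\sin2nt_i=-4\prod_i\sin nt_i$. Since $\operatorname{sn}$ and $\mathrm Z$ are odd, the other two formulas give
$$\prod_{i=1}^3\varphi(t_i)=c_3\sum_{n\ge1}\frac{n^3}{\sinh2n\lambda}\prod_{i=1}^3\frac{\sin nt_i}{nt_i},\qquad c_3>0.$$
Letting $t\to0$ shows that the numbers $c_3n^3/\sinh(2n\lambda)$ are the probabilities of a positive random integer $J$.

Thus a centered sample of size three from $P_\lambda$ has the law of $J$ times a centered sample from $\mathrm{Unif}[-1,1]$, with $J$ independent of that sample. The encoder removes the factor $J$, which proves the first claim.

The density of $P_\lambda$ is a step function with unbounded support. The ratio of its first two jumps to the right of the center is $\sinh3\lambda/\sinh\lambda=2\cosh2\lambda+1$. This ratio is unchanged by location and scale, and it determines $\lambda$. ∎

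## Appendix C. Proof of Theorem 6.1

Constants $C,c>0$ may change from line to line and depend only on $\mathcal P$ and $\varepsilon$. Tildes mark quantities belonging to $\tilde P$. Put $\delta=\|\ell_P-\ell_{\tilde P}\|$ and $\eta_j=\delta^{(1-\varepsilon)^j}$. Since $\delta\le C$, we have $\eta_j\le C\eta_{j+1}$.

The characteristic function $\varphi$ of $P$ is entire, and
$$|\varphi(x+iy)|\le\exp\Big(L|y|+\frac{L^2y^2}2-\frac{x^2}{2L^2}\Big). \tag{C.1}$$
Define
$$\alpha(z)=\varphi(z)\varphi(-z)=\sum\alpha_nz^n,\qquad \beta(z)=\varphi'(z)\varphi(-z)=\sum\beta_nz^n,$$
$$a_n=\int_0^\infty\alpha(r)r^n\,dr,\qquad b_n=\int_0^\infty\beta(r)r^n\,dr.$$
With $D=|U_1-U_2|$, we have $\alpha(x)=|\varphi(x)|^2=\mathbb E\cos(xD)$ for real $x$. So $\alpha_n=0$ for odd $n$, and $\alpha_n=(-1)^{n/2}\mathbb ED^n/n!$ for even $n$.

### C.1 Analytic Estimates

The first lemma is a special case of Cartan's minimum modulus theorem [16, Chapter I, Theorem 11].

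**Lemma C.1.** *Let $g$ be entire, with $g(0)=1$ and $|g(z)|\le C_0e^{C_0|z|^2}$. Let $R\ge R_0>0$. Then $|g(z)|\ge e^{-C_1R^2}$ for all $|z|\le4R$ outside a family of discs whose radii sum to at most $R/10$. The constant $C_1$ depends only on $C_0$ and $R_0$.*

We will need the bounds
$$c^{n+1}\sqrt{n!}\le a_n\le C^{n+1}\sqrt{n!},\qquad c^{n+1}\sqrt{n!}\le\mathbb ED^n\le C^{n+1}\sqrt{n!}. \tag{C.2}$$
For $\mathbb ED^n$, condition on the mixture components. Then $U_1-U_2$ is Gaussian, with bounded mean and with variance in $[2L^{-2},2L^2]$. The upper bound on $a_n$ follows from (C.1). For the lower bound, apply Lemma C.1 to $\alpha$ with $R=\sqrt{n+1}$ and integrate over $[R,2R]$.

**Lemma C.2.** *Let $(f,\tilde f)$ be $(\varphi,\tilde\varphi)$ or $(\alpha,\tilde\alpha)$. Suppose $|f(z)-\tilde f(z)|\le\eta e^{C_0|z|^2}$ on $\mathbb C$, where $\eta\le C_0$. Then*
$$|f(x)-\tilde f(x)|\le C\eta^{1-\varepsilon}e^{-cx^2}\qquad(x\in\mathbb R),$$
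*with constants that may also depend on $C_0$.*

*Proof for $\mathcal G_L^{\rm loc}$.* Here $f(z)=e^{-az^2}h(z)$, where $(2L^2)^{-1}\le a\le L^2$ and $h$ is the characteristic function of a variable bounded by $2L$. Choose $\lambda>1$ large and then $\kappa>0$ small, so that
$$(C_0+L^2)\lambda^{-2\varepsilon}+2\kappa\lambda^2\le(4L^2)^{-1}.$$

Suppose first that $|a-\tilde a|\le\kappa$. The function $g=(f-\tilde f)e^{az^2}$ is bounded both by $\eta e^{(C_0+L^2)|z|^2}$ and by $Ce^{2\kappa|z|^2}$. Apply Hadamard's three circles theorem, using the first bound at radius $|x|\lambda^{-\varepsilon}$ and the second at radius $|x|\lambda^{1-\varepsilon}$. This gives $|g(x)|\le C\eta^{1-\varepsilon}e^{x^2/(4L^2)}$, which implies the claim.

Suppose next that $|a-\tilde a|>\kappa$. For $y>0$, both $h(iy)$ and $\tilde h(iy)$ lie in $[e^{-2Ly},e^{2Ly}]$. Hence $|f(iy_0)-\tilde f(iy_0)|\ge1$ for some $y_0=y_0(\kappa,L)$. This forces $\eta\ge c$, and the claim follows from (C.1).

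*Proof for $\mathcal G_{L,k}$.* We use the Bautin ideal argument; see [18]. Let $\zeta\in\mathbb C^{6k}$ list the weights, means and variances of both mixtures, and write
$$f(z)-\tilde f(z)=F(z,\zeta)=\sum_nF_n(\zeta)z^n.$$
The $F_n$ are polynomials. By Hilbert's basis theorem, they all lie in the ideal generated by $F_0,\dots,F_{n_0}$ for some $n_0$.

Fix an admissible real parameter $\zeta_0$. Choose a complex ball $\Omega$ around it on which all variances have real part at least $(2L^2)^{-1}$. Then $\sup_\Omega|F(x,\cdot)|\le Ce^{-cx^2}$ for real $x$.

Let $\mathcal I$ be the space of bounded holomorphic functions on $\Omega$ whose germs at $\zeta_0$ lie in the ideal generated by $F_0,\dots,F_{n_0}$. Ideals of holomorphic germs are closed under uniform convergence on a neighborhood [17, §6.3]. So $\mathcal I$ is a Banach space under the supremum norm, and it contains every $F(x,\cdot)$. It is the union, over large integers $j$, of the closed, convex, symmetric sets
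$$\Big\{h\in\mathcal I:\ |h(\zeta)|\le j\max_{n\le n_0}|F_n(\zeta)|\ \text{ whenever }|\zeta-\zeta_0|<1/j\Big\}.$$
By Baire's theorem, one of these sets contains a ball around $0$. On a neighborhood of $\zeta_0$ independent of $x$, we therefore have
$$|F(x,\zeta)|\le Ce^{-cx^2}\max_{n\le n_0}|F_n(\zeta)|.$$
Finitely many such neighborhoods cover the compact set of admissible parameters. Cauchy's estimate and the hypothesis bound the maximum by $C\eta$. ∎

Next define
$$\Lambda(t)=\int_0^\infty\Big(\prod_{j=1}^5\varphi(rt_j)-e^{-r}\Big)\frac{dr}r.$$
By (C.1), $\Lambda$ is holomorphic and bounded on a fixed neighborhood of $S$ in the complexification of $H$, uniformly over $\mathcal P$.

**Lemma C.3.** *There is $\rho=\rho(\mathcal P,\varepsilon)>0$ such that all first and second derivatives of $\Lambda-\tilde\Lambda$ along $H$ are bounded by $C\eta_1$ within complex distance $\rho$ of $S$.*

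*Proof.* Frullani's formula states that $\int_0^\infty(e^{-rw}-e^{-r})\,dr/r=-\log w$ for $\operatorname{Re}w>0$. Take $w=v-i\,t\cdot\mathbf U$ with $\mathbf U=(U_1,\dots,U_5)$. Take expectations and let $v\downarrow0$. This gives
$$\Lambda(t)=-\mathbb E\log(-i\,t\cdot\mathbf U),\qquad t\in H\setminus\{0\}. \tag{C.3}$$
For $t\in H$, the product $t\cdot\mathbf U$ equals $t\cdot\widehat{\mathbf u}$ times the sample standard deviation. So $\Lambda+\ell_P$ is constant. The constant is uniformly bounded because $\|\ell_P\|\le C$.

Therefore $\Delta=\ell_{\tilde P}-\ell_P$ extends to a bounded holomorphic function near $S$, with the same derivatives as $\Lambda-\tilde\Lambda$. It is positively homogeneous of degree zero.

Take a cube in $H$ of small fixed side, centered at $t_0\in S$. Expand $\Delta$ in its orthonormal tensor Legendre basis. The coefficient with multi-index $\nu$ is at most $C\delta$, by homogeneity and Bessel's inequality. It is also at most $Ce^{-c_0|\nu|}$, as one sees by subtracting the Taylor polynomial of degree $|\nu|-1$. Hence it is at most $C\eta_1e^{-c_0\varepsilon|\nu|}$.

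By Bernstein's growth bound for polynomials, the basis function is at most $Ce^{c_0\varepsilon|\nu|/2}$ on a small complex ball around $t_0$, whose radius is independent of $\nu$ and $t_0$. Summing gives $|\Delta|\le C\eta_1$ on that ball. Cauchy's estimates finish the proof. ∎

### C.2 An Inversion Formula

We evaluate derivatives of $\Lambda$ at $t=(y,-y,1,-1,0)$. Since $\varphi'(0)=0$ and $\varphi''(0)=-1$,
$$\begin{aligned}
K_0(y)&:=(\partial_3-\partial_4)\Lambda=\int_0^\infty\alpha(yr)\alpha'(r)\,dr,\\
K_1(y)&:=(\partial_1-\partial_5)\Lambda=\int_0^\infty\beta(yr)\alpha(r)\,dr,\\
K_2(y)&:=(\partial_3-\partial_5)\Lambda=\int_0^\infty\alpha(yr)\beta(r)\,dr,\\
K_3(y)&:=(\partial_1-\partial_5)(\partial_3-\partial_5)\Lambda=\int_0^\infty\big(\beta(yr)\beta(r)-\alpha(yr)\alpha(r)\big)r\,dr.
\end{aligned}$$
Write $[y^n]K$ for the $n$th Taylor coefficient at $0$. Then
$$[y^{n+2}]K_0=-(n+2)\alpha_{n+2}a_{n+1},\qquad [y^n]K_1=\beta_na_n,\qquad [y^n]K_3=\beta_nb_{n+1}-\alpha_na_{n+1}. \tag{C.4}$$

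For even $n\ge0$ and an even function $K$, put
$$J_nK=\int_0^\infty\Big(K(y)-\sum_{j\le n}y^j\,[y^j]K\Big)\frac{dy}{y^{n+2}}.$$
Replacing $K(y)$ by $K(ry)$ multiplies $J_nK$ by $r^{n+1}$. Integration by parts gives $|J_n\cos|=\pi/(2(n+1)!)$. By Fubini's theorem,
$$|J_n\alpha|=\frac{\pi\,\mathbb ED^{n+1}}{2(n+1)!},\qquad J_nK_2=b_{n+1}J_n\alpha,\qquad J_nK_0=-(n+1)a_nJ_n\alpha.$$
Combining these with (C.4), we obtain for every even $n\ge0$
$$\alpha_na_{n+1}=-(n+1)\frac{J_nK_2}{J_nK_0}\,[y^n]K_1-[y^n]K_3,\qquad \alpha_{n+2}a_{n+1}=-\frac{[y^{n+2}]K_0}{n+2}. \tag{C.5}$$
Thus $\alpha_{n+2}/\alpha_n$ is an explicit functional of $\ell_P$. Moreover, (C.2) gives
$$\min\big\{|J_nK_0|,\ |\alpha_n|a_{n+1},\ |\alpha_{n+2}|a_{n+1}\big\}\ge c^{n+1}. \tag{C.6}$$

### C.3 Stability and Risk

**Step 1: the function $\alpha$.** By (C.3), the first and second derivatives of $\Lambda$ are homogeneous of degrees $-1$ and $-2$. Lemma C.3 therefore gives $|K_j-\tilde K_j|\le C\eta_1$ on $[0,\infty)$ and on a fixed complex disc around $0$. On the same set, $|K_j|\le C$.

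Apply Cauchy's estimates, splitting the integral $J_n$ at half the radius of the disc. Every Taylor coefficient and every $J_n$ term on the right sides of (C.5) is at most $C^{n+1}$. Each changes by at most $C^{n+1}\eta_1$ when $P$ is replaced by $\tilde P$.

Now use (C.6) and the inequality $|\log x-\log x'|\le|x-x'|/\min(x,x')$. We get
$$\Big|\log\Big|\frac{\alpha_{n+2}}{\alpha_n}\Big|-\log\Big|\frac{\tilde\alpha_{n+2}}{\tilde\alpha_n}\Big|\Big|\le C^{n+1}\eta_1.$$
We have $\alpha_0=\tilde\alpha_0=1$, and $\alpha_n,\tilde\alpha_n$ have the same sign. Summing the displayed inequalities gives
$$|\alpha_n-\tilde\alpha_n|\le C^{n+1}\eta_1\max(|\alpha_n|,|\tilde\alpha_n|)\le\frac{C^{n+1}\eta_1}{\sqrt{n!}}.$$
Hence $|\alpha(z)-\tilde\alpha(z)|\le C\eta_1e^{C|z|^2}$.

**Step 2: the function $\beta$.** By Lemma C.2, $|\alpha(x)-\tilde\alpha(x)|\le C\eta_2e^{-cx^2}$ on $\mathbb R$. So $|a_n-\tilde a_n|\le C^{n+1}\sqrt{n!}\,\eta_2$. Since $\beta_n=[y^n]K_1/a_n$ for every $n$, (C.2) gives $|\beta_n-\tilde\beta_n|\le C^{n+1}\eta_2/\sqrt{n!}$. Hence $|\beta(z)-\tilde\beta(z)|\le C\eta_2e^{C|z|^2}$.

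**Step 3: the function $\varphi$.** As in Kotlarski-type inversion, $\beta/\alpha$ is the logarithmic derivative of $\varphi$. To handle zeros, we use the identity
$$\Big(\frac{\tilde\varphi}\varphi\Big)'=\frac{\tilde\varphi'\,(\alpha-\tilde\alpha)-\tilde\varphi\,(\beta-\tilde\beta)}{g},\qquad g=\varphi\alpha. \tag{C.7}$$
The numerator is at most $C\eta_2e^{C|z|^2}$.

Choose $R_0>0$, uniformly over $\mathcal P$, such that $|g|\ge1/2$ on $|z|\le2R_0$. Put $R_j=2^jR_0$. Lemma C.1 provides a circle $\Gamma_j$ centered at $0$ with radius in $[R_j,2R_j]$, and a radial segment crossing the annulus $R_j\le|z|\le4R_j$, on both of which $|g|\ge e^{-CR_j^2}$. Indeed, the exceptional discs exclude at most one fifth of the available radii, and a set of directions of total angle less than $1$.

The segment meets both $\Gamma_j$ and $\Gamma_{j+1}$. So every point of $\Gamma_j$ is joined to $0$ by a path of length at most $CR_j$ on which $|g|\ge e^{-CR_j^2}$. Integrate (C.7) along this path and multiply by $\varphi$. This gives $|\varphi-\tilde\varphi|\le C\eta_2e^{CR_j^2}$ on $\Gamma_j$. By the maximum principle,
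$$|\varphi(z)-\tilde\varphi(z)|\le C\eta_2e^{C|z|^2}\qquad(z\in\mathbb C).$$

**Step 4: conclusion.** By Lemma C.2 and Fourier inversion, the densities of $P$ and $\tilde P$ differ by at most $C\eta_3$ everywhere. Both densities are at most $Ce^{-cu^2}$. Taking a weighted geometric mean of these bounds and integrating gives $\mathrm{TV}(P,\tilde P)\le C\eta_4$. Since $\varepsilon$ was arbitrary, (3) follows.

Finally, $\widehat\ell$ is an average of $m$ i.i.d. bounded elements of $L^2(S)$ with mean $\ell_P$. Hence $\mathbb E\|\widehat\ell-\ell_P\|^2\le C/m$. The definition of $\widehat P$ gives
$$\|\ell_{\widehat P}-\ell_P\|\le2\|\widehat\ell-\ell_P\|+m^{-1/2}.$$
The risk bound follows from (3) and Jensen's inequality. ∎

## Appendix D. Proof of Theorem 6.2

In this appendix $H=\{t\in\mathbb R^N:\sum t_i=0\}$, $d=N-1$, and $S$ is the unit sphere of $H$. Let $\gamma=\mathcal N(0,1)$.

### D.1 Reduction to the Encoded Vectors

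The following is Le Cam's two-point bound, combined with a Hunt–Stein type argument.

**Lemma D.1.** *For $P_0,P_1\in\mathcal P$,*
$$\mathcal R_N(m,\mathcal P)\ge\tfrac12\mathrm{TV}(P_0,P_1)\Big(1-\mathrm{TV}\big(Q_N(P_0)^{\otimes m},Q_N(P_1)^{\otimes m}\big)\Big).$$

*Proof.* Draw the pairs $(f_a(\mathbf z_l),\log f_b(\mathbf z_l))$ independently and uniformly from the rectangle $[-e^{2T},e^{2T}]\times[-T,T]$. Interpolate them by continuous functions.

Fix the exogenous draws at one parent value, with sample mean $\bar u$ and sample standard deviation $s$. Then
$$(\mu_\phi,\log\sigma_\phi)=(f_a+f_b\bar u,\ \log f_b+\log s).$$
This map of $(f_a,\log f_b)$ preserves area. It moves the two coordinates by at most $e^T|\bar u|$ and $|\log s|$. So the conditional law of $(\mu_\phi,\log\sigma_\phi)$ is within $o(1)$ of uniform on the rectangle, in total variation, as $T\to\infty$.

The data at this parent value are equivalent to $(\mu_\phi,\log\sigma_\phi,\widehat{\mathbf u})$. By dominated convergence, their law under $P_i$ is within $o(1)$ of the product of that uniform law and $Q_N(P_i)$. Apply Le Cam's bound to the two mixtures and let $T\to\infty$. ∎

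### D.2 Cancellation on the Sphere

Let $\gamma_H$ be the standard Gaussian measure on $H$. The Bargmann transform
$$(\mathcal Bf)(t)=\int f(x)e^{t\cdot x-t\cdot t/2}\,d\gamma_H(x)$$
is unitary from $L^2(\gamma_H)$ onto the space of entire functions with
$$\|G\|_{\rm F}^2=\pi^{-d}\int_{\mathbb C^d}|G(z)|^2e^{-|z|^2}\,dz<\infty$$
[19]. Homogeneous polynomials of different degrees are orthogonal in this space. On polynomials, $\mathcal B^{-1}=e^{-\nabla^2/2}$.

Let $\varrho$ have the chi distribution with $d$ degrees of freedom, and put
$$(\mathcal TG)(v)=\mathbb E\,(\mathcal B^{-1}G)(\varrho v),\qquad v\in S.$$
Then $\mathcal T$ is a contraction into $L^2(S)$, $\mathcal T1=1$, and the mean of $\mathcal TG$ is $G(0)$.

Suppose a random vector $\mathbf X\in H$ has $G(t)=\mathbb Ee^{t\cdot\mathbf X-t\cdot t/2}$ with $\|G\|_{\rm F}<\infty$. By uniqueness of Laplace transforms, $\mathbf X$ has density $\mathcal B^{-1}G$ with respect to $\gamma_H$. Its direction therefore has density $\mathcal TG$ with respect to the uniform probability on $S$.

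**Lemma D.2.** *Let $(N,r)=(4,4)$, or let $N=3$ and $r\ge2$ be any integer. Put $g_1(x)=x^5+\frac52x^3$. There are real polynomials $g_j\in\operatorname{span}\{x^3,\dots,x^{3j}\}$, $2\le j<r$, such that the coefficients in*
$$\exp\Big(\sum_{1\le j<r}\theta^j\sum_{i=1}^Ng_j(t_i)\Big)=1+\sum_{j\ge1}\theta^jG_j(t),\qquad t\in H,$$
*satisfy $\mathcal TG_j=0$ for $1\le j<r$.*

*Proof.* Let $\pi_n=\sum t_i^n$, and let $e_n$ be the elementary symmetric polynomials. On $H$ we have $e_1=0$ and $e_2=-|t|^2/2$. If $Y$ is a homogeneous harmonic polynomial of degree $l$, then
$$\nabla^2(|t|^{2j}Y)=2j(2j+2l+d-2)|t|^{2j-2}Y. \tag{D.1}$$

*First order.* Newton's identities give (4) for $N\le4$, so $G_1=\frac56(|t|^2+3)\pi_3$. The Laplacian of $\pi_3$ is a symmetric linear form on $H$, so it is zero. By (D.1),
$$\mathcal B^{-1}G_1=\tfrac56(|x|^2-d-3)\pi_3.$$
Since $\mathbb E\varrho^5=(d+3)\mathbb E\varrho^3$, we get $\mathcal TG_1=0$.

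*A spanning property.* Let $\mathcal S_n$ be the space of restrictions to $S$ of real symmetric polynomials of degree at most $n$. It is spanned by the monomials $e_3^ae_4^b$ with $3a+4b\le n$, where $b=0$ if $N=3$. Also, $\mathcal T\pi_n-(\mathbb E\varrho^n)\pi_n\in\mathcal S_{n-1}$.

For $N=3$, Newton's identities give $\pi_{3a}\equiv3e_3^a$ modulo $e_2$. For $N=4$, they give
$$(\pi_3,\pi_4,\pi_6,\pi_7,\pi_8,\pi_9)\equiv(3e_3,\,-4e_4,\,3e_3^2,\,-7e_3e_4,\,4e_4^2,\,3e_3^3)\pmod{e_2}.$$
This list contains a multiple of every nonconstant monomial $e_3^ae_4^b$ with $3a+4b\le9$. On $S$, a multiple of $e_2$ of degree $n$ agrees with a polynomial of degree $n-2$. By induction on $n$,
$$\mathcal S_n=\operatorname{span}\{1,\mathcal T\pi_3,\dots,\mathcal T\pi_n\} \tag{D.2}$$
for all $n$ if $N=3$, and for $n\le9$ if $N=4$.

*Higher orders.* Let $\mathcal F_n$ be the span of the polynomials $|t|^{2j}G$, where $j\ge0$ and $G$ is real, symmetric and of degree at most $n$. Then $\mathcal F_n\mathcal F_{n'}\subset\mathcal F_{n+n'}$. Decomposing $G$ into harmonics and using (D.1) shows that $\mathcal T\mathcal F_n\subset\mathcal S_n$. Note that $G_1\in\mathcal F_3$, although its degree is five.

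Suppose $g_1,\dots,g_{j-1}$ have been chosen. Then $G_j=\sum_ig_j(t_i)+G_j^*$, where $G_j^*\in\mathcal F_{3j}$ is already determined and vanishes at $0$. Hence $\mathcal TG_j^*$ is an element of $\mathcal S_{3j}$ with mean zero. Each $\mathcal T\pi_n$ has mean zero, and $3j\le9$ when $N=4$. By (D.2), we can choose $g_j$ so that $\mathcal TG_j=0$. ∎

### D.3 Realization by Gaussian Mixtures

We realize these cumulants by moment matching near a Gauss quadrature rule, a standard device for mixtures; see [20].

**Lemma D.3.** *Let $(N,r)$ be as in Lemma D.2, and let $k=\lceil5r/2\rceil$. For all small $\theta>0$ there is $P^\theta\in\mathcal G_{L,k}\cap\mathcal G_L^{\rm loc}$ such that*
$$\mathrm{TV}(P^\theta,\gamma)\ge c\theta,\qquad \chi^2(P^\theta,\gamma)\le C\theta^2,\qquad \chi^2\big(Q_N(P^\theta),Q_N(\gamma)\big)\le C\theta^{2r},$$
*with constants independent of $\theta$.*

*Proof.* Let $\kappa_\theta=\sum_{1\le j<r}\theta^jg_j$. Write $\theta=bh^5$, where $0<h<1/2$ and $b>0$ is a small constant. Since $\deg g_j\le5j$, the coefficients of $\kappa_\theta(x/h)$ are $O(b)$, uniformly in $h$.

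The $k$-point Gauss–Hermite rule has positive weights and distinct nodes, and it matches the Gaussian moments of orders $0,\dots,2k-1$. At this rule, the map from weights and nodes to these $2k$ moments has an invertible Jacobian. Indeed, the Jacobian is a confluent Vandermonde matrix with nonzero column factors.

Fix $b$ small. By the inverse function theorem, there are uniformly bounded random variables $M_h$, each taking $k$ values, such that
$$\Phi_h(x):=e^{-x^2/2}\,\mathbb Ee^{xM_h}\quad\text{and}\quad\exp\kappa_\theta(x/h)$$
have the same Taylor coefficients in degrees below $2k$. In particular, $\mathbb EM_h=0$ and $\mathbb EM_h^2=1$.

Let $P^\theta$ be the law of $hM_h+\sqrt{1-h^2}\,\xi$. It is standardized, and it belongs to both classes when $h$ is small. If $\mathbf X$ is the projection onto $H$ of a sample from $P^\theta$, then
$$G(t):=\mathbb Ee^{t\cdot\mathbf X-t\cdot t/2}=\prod_i\Phi_h(ht_i).$$

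We have $|\Phi_h(z)|\le Ce^{|z|^2}$. So $\prod_i\Phi_h(t_i/2)$ is uniformly bounded in the norm $\|\cdot\|_{\rm F}$. By orthogonality of homogeneous parts, the part of $G$ of degree at least $2k$ has norm at most $C(2h)^{2k}=O(\theta^r)$.

In degrees below $2k$, $G$ agrees with $1+\sum_j\theta^jG_j$, and this truncation is a polynomial in $\theta$. For $j<r$ we have $\deg G_j\le5j<2k$. Hence
$$\Big\|G-1-\sum_{1\le j<r}\theta^jG_j\Big\|_{\rm F}=O(\theta^r).$$
Lemma D.2 now gives $\|\mathcal TG-1\|_{L^2(S)}=O(\theta^r)$. Since $\widehat{\mathbf u}=\sqrt{N-1}\,\mathbf X/|\mathbf X|$, this is the third claim.

The same expansion in one variable gives
$$\frac{dP^\theta}{d\gamma}=1+\theta\big(\mathrm{He}_5+\tfrac52\mathrm{He}_3\big)+O(\theta^2)\quad\text{in }L^2(\gamma),$$
where $\mathrm{He}_n$ are the monic Hermite polynomials. The first two claims follow. ∎

### D.4 Completion of the Proof

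Take $\theta=c_0m^{-1/(2r)}$ in Lemma D.3, with $c_0$ small. Then
$$\chi^2\big(Q_N(P^\theta)^{\otimes m},Q_N(\gamma)^{\otimes m}\big)\le(1+C\theta^{2r})^m-1\le1,$$
so the total variation distance between these products is at most $1/2$. Lemma D.1 gives a risk of at least $cm^{-1/(2r)}$.

For $(N,r)=(4,4)$ the mixture has ten components, which proves part 2. For $N=3$ the integer $r$ is arbitrary, which proves part 3.

For part 1, use the same ten-component laws with any $N$. By data processing,
$$\chi^2\big(Q_N(P^\theta)^{\otimes m},Q_N(\gamma)^{\otimes m}\big)\le(1+C\theta^2)^{mN}-1.$$
Take $\theta=c_0(mN)^{-1/2}$ and apply Lemma D.1. ∎
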